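# Randomized Greedy Sensor Selection in Input-Sparsity Time with an Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of $K$ out of $n$ sensors to minimize the mean-square error (MSE) of a Kalman filter with an $m$-dimensional state. The randomized greedy algorithm of Hashemi, Ghasemi, Vikalo and Topcu takes $O(nm^2\log(1/\epsilon))$ operations and attains nearly a fraction $1-e^{-1/c}$ of the optimal error reduction, where $c$ is a curvature parameter. We improve both the running time and the fraction. For fixed $\epsilon$, our algorithm takes $\tilde O(\mathrm{nnz}(\mathbf H)+(K+m)m^2)$ operations, which is the cost of reading the measurement matrix and running one filter step. It keeps the curvature guarantee. It also attains, up to a factor $1-\epsilon$, a fraction $\eta-1/K$, where $\eta$ is an explicit function of the signal-to-noise ratio and of $m/K$. The same fraction bounds the ratio of the optimal MSE to the achieved MSE. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves on $\eta$.

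## I. Introduction

A fusion center that can query only a few nodes of a large network must repeat its choice at every step of the filter. A selection rule is therefore judged both by its estimation error and by its cost. Convex relaxation [2] and greedy selection [3] are the two standard approaches. The classical greedy analysis does not cover the MSE, whose reduction is not submodular.

Hashemi et al. [1] adapted the subsampled greedy method of [4] to this objective. Their Theorem 2 gives the factor $1-e^{-1/c}-\epsilon^\beta/c$, with $\beta\ge1$, in $O(nm^2\log(1/\epsilon))$ operations. The factor $1-e^{-\gamma}-\epsilon$ is also available, where $\gamma\ge1/c$ is the submodularity ratio [5]–[7], and $1-e^{-\gamma}$ is optimal in the value-oracle model [7]. Bounds on $\gamma$ and related parameters for the MSE appear in [7]–[9]. In terms of the largest signal-to-noise ratio (SNR) $\rho$ of a single sensor, the resulting guarantee is $1-e^{-1/(1+\rho)}$. Recently, Mussmann [10] showed that the greedy MSE is at most $\rho+1.582$ times the optimum, and that greedy selection can lose a factor of order $\rho$.

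Rounding a convex relaxation does better when the budget is large [11]–[14]. The closest result is that of Dereziński, Liang and Mahoney [14]. If the relaxed solution has effective dimension $d\le K/4$, they obtain the MSE ratio $1+8d/K+8\sqrt{\log(K/d)/K}$. These methods must first solve the relaxation, by semidefinite programming or by first-order methods that pass repeatedly over all sensors [11], [15]. Inapproximability is known for the steady-state problem [16] and for partition constraints [17].

In this paper we let the randomized greedy method forget. It keeps many lightly weighted picks and repeatedly overwrites a random one with a new greedy pick. We show that this solves the relaxation to relative accuracy while scoring each sensor only polylogarithmically many times on average. The result is then rounded to exactly $K$ sensors. The guarantees compare as follows, for fixed $\epsilon$ and with $\epsilon$-losses omitted.

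| | Fraction of optimal reduction | Operations |
|---|---|---|
| [1] | $1-e^{-1/c}$ | $O(nm^2)$ |
| [6], [7] | $1-e^{-\gamma}$ | $O(nm^2)$ |
| Theorem 1 | $\max\{1-e^{-\gamma},\ \eta-1/K\}$ | $\tilde O(\mathrm{nnz}(\mathbf H)+(K+m)m^2)$ |

Theorem 2 shows that $\eta$ is the best factor obtainable from $\rho$ and $m/K$.

Several ingredients are borrowed. Sketching of quadratic scores is from [18], the random choice among the best sampled elements is from [19], and the determinant count in our initialization is from [20]. The rounding distribution is that of [14], which we condition on its size using the volume-sampling identity of [21]. The hardness proof uses Chan's theorem [22] and Trevisan's degree reduction [23].

Section II states the problem. Section III develops the fractional objective, and Section IV presents and analyzes the algorithm. Section V proves optimality of the factor, and Section VI concludes.

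**Notation:** $[n]=\{1,\dots,n\}$, $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbf e_i$ is a coordinate vector. We write $\mathrm{nnz}(\mathbf H)$ for the number of nonzero entries of $\mathbf H$, and $\phi(y)=y/(1+y)$. The symbol $\tilde O$ hides factors polylogarithmic in $n$, $1+\rho$ and $1/\epsilon$. Running times count real arithmetic operations.

## II. System Model and Problem Formulation

### A. System model

As in [1], the state and measurements obey
$$\mathbf x_{k+1}=\mathbf A_k\mathbf x_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf H_k\mathbf x_k+\mathbf v_k,$$
with white Gaussian noises, and $\mathbf v_k$ has covariance $\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Fix a time step. Let $\mathbf P\succ0$ be the predicted error covariance, and let $\mathbf H\in\mathbb R^{n\times m}$ have nonzero rows $\mathbf h_i^\top$. Put $\mathbf a_i=\mathbf h_i/\sigma_i$ and
$$\mathbf F_S=\mathbf P^{-1}+\sum_{i\in S}\mathbf a_i\mathbf a_i^\top,\qquad \mathrm{MSE}_S=\mathrm{Tr}(\mathbf F_S^{-1}),\qquad f(S)=\mathrm{Tr}(\mathbf P)-\mathrm{MSE}_S .$$
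For $2\le K\le n$, we maximize $f(S)$ subject to $|S|=K$. An optimal set is denoted by $O$, and $f_i(S)=f(S\cup\{i\})-f(S)$.

### B. Parameters of the guarantee

The curvature $c\ge1$ of [1] is the least number with $f_i(T)\le cf_i(S)$ for all $S\subseteq T$ and $i\notin T$. The submodularity ratio is the largest $\gamma\le1$ with
$$\sum_{i\in T\setminus S}f_i(S)\ge\gamma\,(f(T)-f(S))\quad\text{for all }S\subseteq T.$$
Telescoping gives $\gamma\ge1/c$.

Let $\rho\ge\max_i\mathbf a_i^\top\mathbf P\mathbf a_i$ be a given bound on the SNR. Define $\eta=\eta(\rho,\alpha)$ and $t$ as the unique solutions in $(0,1)$ of
$$\eta+\alpha\,\phi(\eta\rho/\alpha)=1,\qquad tK+m\,\phi(tK\rho/m)=K-1. \tag{1}$$
The first is the Marchenko–Pastur equation [24], familiar from multiuser detection [25]. Its left side has slope at least one in $\eta$, and $\phi(y)\le\min\{1,y\}$. Hence
$$t\ge\eta(\rho,m/K)-\frac1K,\qquad t\ge\frac{K-1}{K(1+\rho)},\qquad t\ge1-\frac{m+1}{K}. \tag{2}$$

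## III. Sensor Selection via a Fractional Objective

For weights $\mathbf z\in\mathbb R^n_{\ge0}$, define
$$\boldsymbol\Sigma(\mathbf z)=\Big(\mathbf P^{-1}+\sum_iz_i\mathbf a_i\mathbf a_i^\top\Big)^{-1},\qquad J(\mathbf z)=\mathrm{Tr}\,\boldsymbol\Sigma(\mathbf z),\qquad f(\mathbf z)=J(\mathbf 0)-J(\mathbf z).$$
The score and the leverage of sensor $i$ are
$$g_i(\mathbf z)=\|\boldsymbol\Sigma(\mathbf z)\mathbf a_i\|^2,\qquad \ell_i(\mathbf z)=\mathbf a_i^\top\boldsymbol\Sigma(\mathbf z)\mathbf a_i .$$
It is standard that $J$ is convex with gradient $-\mathbf g$, and that $f_i(S)=g_i(\mathbf 1_S)/(1+\ell_i(\mathbf 1_S))$ for $i\notin S$. Let $\Omega(y)=(J(\mathbf 0)-y)/y$. This is the ratio of explained to unexplained variance when the MSE equals $y$.

Throughout Sections III and IV, $0<\epsilon\le1/2$ and
$$\delta=\frac{\epsilon}{21},\qquad \xi=\frac{\delta}{2K(1+\rho)} .$$

**Proposition 1.** *(a) For a random $\mathbf z\ge0$ and $0<\theta\le1$, we have $\Omega(\mathbb EJ(\theta\mathbf z))\ge\theta\,\Omega(\mathbb EJ(\mathbf z))$.*

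*(b) Let $w>0$ satisfy $w\ell_i(\mathbf z)\le\delta$ and $w\ell_j(\mathbf z)\le\delta$, and let $\mathbf z'=\mathbf z+w\mathbf e_i-w\mathbf e_j\ge0$. Then*
$$J(\mathbf z)-J(\mathbf z')\ge w\big[(1-3\delta)g_i(\mathbf z)-(1+3\delta)g_j(\mathbf z)\big].$$
*Either index may be absent, in which case its terms are dropped.*

*Proof.* See Appendix A.

The next result turns weights into a feasible set, with no lower bound on $K/m$.

**Proposition 2.** *Let $\mathbf z\in[0,t]^n$ satisfy $\sum_iz_i\le tK$. One can draw a set $S$ of exactly $K$ sensors with*
$$\mathbb E\,\mathbf F_S^{-1}\preceq\boldsymbol\Sigma\big((1-\delta)^2\mathbf z\big).$$
*If $\mathbf z$ has $n'$ nonzero entries, each at least $z_{\min}$, the cost is $O(n)+\tilde O\big((\delta^{-2}n'm^2+\delta^{-1}m^3)\log(K/z_{\min})\big)$.*

*Proof.* See Appendix B.

Scores are computed approximately, using the following fact.

**Lemma 1** (Achlioptas [26]). *Let $\boldsymbol\Pi\in\mathbb R^{d\times m}$ have independent uniform $\pm1/\sqrt d$ entries. For fixed $\mathbf y$ and $0<\delta'<1$, $\|\boldsymbol\Pi\mathbf y\|^2$ lies in $(1\pm\delta')\|\mathbf y\|^2$ with probability at least $1-2e^{-d\delta'^2/12}$.*

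We maintain a factorization $\boldsymbol\Sigma(\mathbf z)=\mathbf C\mathbf C^\top$. Changing $z_i$ by $w$ replaces $\mathbf C$ by $\mathbf C(\mathbf I+w\mathbf u\mathbf u^\top)^{-1/2}$, where $\mathbf u=\mathbf C^\top\mathbf a_i$. This is a rank-one update costing $O(m^2)$.

A *sketch of accuracy $\delta'$* is the pair $\boldsymbol\Pi\mathbf C^\top$, $\boldsymbol\Pi\mathbf C\mathbf C^\top$, with a fresh $\boldsymbol\Pi$ and $d=\lceil12\delta'^{-2}\log(4n^2/\xi)\rceil$. It costs $O(dm^2)$ to form. It then yields estimates of $\ell_i$ and $g_i$ in $O(d\,\mathrm{nnz}(\mathbf h_i))$ operations. With probability at least $1-\xi/n$, all $2n$ estimates are within factors $1\pm\delta'$, and we call the sketch *accurate*.

## IV. Randomized Greedy Sensor Selection with Forgetting

Set
$$\Lambda=2\log\frac n\xi,\qquad N=\Big\lceil\frac{5\Lambda K}{\delta^2}\Big\rceil,\qquad w=\frac{(1-\delta)^2tK}{N},\qquad b=\min\{K,\lceil\delta^{-2}\rceil\}.$$

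**Algorithm 1.**

1. Start with $S_0=\emptyset$ and scan $i=1,\dots,n$. Estimate $t\ell_i(t\mathbf 1_{S_0})$ with a sketch of accuracy $1/3$, redrawn only when $S_0$ changes. Add $i$ to $S_0$ if the estimate exceeds $3$ and $|S_0|+1\le\Lambda K$. After the scan, put $\mathbf z^0=(\delta t/\Lambda)\mathbf 1_{S_0}$.
2. Create $N$ empty slots. At all times, $z_i$ equals $z_i^0$ plus $w$ times the number of slots holding sensor $i$.
3. Repeat $\lceil N\log(1/\xi)\rceil$ times:
   - Put each sensor in a set $R$ independently with probability $b/K$. Estimate $g_i(\mathbf z)$ for $i\in R$ with a new sketch of accuracy $\delta$.
   - Draw $r$ uniformly from $[b]$. The *pick* is the member of $R$ with the $r$th largest estimate, and is empty if $|R|<r$.
   - Overwrite a uniformly random slot with the pick.
4. If some $z_i>t$, reset $\mathbf z=\mathbf 0$. Round $\mathbf z$ to a set $S'$ by Proposition 2.
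5. Start with $S''=\emptyset$ and repeat $K$ times: sample each sensor independently with probability $\min\{1,\log(1/\delta)/K\}$, and add the unselected sampled sensor, if any, of largest estimated gain $g_i/(1+\ell_i)$. Each round uses a new sketch of accuracy $\delta$ at $\mathbf 1_{S''}$. Finally, pad $S''$ to size $K$.
6. Return whichever of $S'$ and $S''$ has the smaller MSE.

Step 5 is a sketched version of the method of [1], and serves to retain its guarantee. The new factor comes from Steps 1–4.

### A. Performance analysis of the proposed scheme

Two lemmas precede the main result. The first shows that a single slot is always a small perturbation, whatever the SNR. The second shows that a pick is nearly as good as a random optimal sensor, while no sensor is picked too often.

**Lemma 2.** *With probability at least $1-\xi$, Step 1 ensures that $w\ell_i(\mathbf z)\le\delta$ for all $i$ and all $\mathbf z\ge\mathbf z^0$.*

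*Proof.* See Appendix C.

**Lemma 3.** *Given the past, each sensor is the pick with probability at most $1/K$. The expected score of the pick, counting an empty pick as zero, is at least $(1-5\delta)\langle\mathbf g(\mathbf z),\mathbf 1_O\rangle/K$.*

*Proof.* See Appendix D.

**Theorem 1.** *Algorithm 1 returns a set $S$ of $K$ sensors with*
$$\mathbb Ef(S)\ge(1-\epsilon)\max\{1-e^{-\gamma},\,t\}\,f(O),\qquad \mathbb E\,\mathrm{MSE}_S\le\frac{\mathrm{MSE}_O}{(1-\epsilon)t}. \tag{3}$$
*Moreover,*
$$\frac{\mathbb Ef(S)}{\mathbb E\,\mathrm{MSE}_S}\ge(1-\epsilon)\,t\,\frac{f(O)}{\mathrm{MSE}_O}. \tag{4}$$
*The expected number of operations is*
$$\tilde O\big(\epsilon^{-6}\,\mathrm{nnz}(\mathbf H)+\epsilon^{-4}Km^2+\epsilon^{-1}m^3\big).$$

*Proof.* Let $\theta=1-13\delta\ge1/2$, $\mathbf z^*=\theta t\mathbf 1_O$, and $\mu=\min\{J(\mathbf z^*),f(\mathbf z^*)\}$. We first show that
$$\xi f(\mathbf z)\le\delta\mu\quad\text{whenever }\mathbf z\ge0\text{ and }\textstyle\sum_iz_i\le tK. \tag{5}$$
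Since $\mathbf a_i\mathbf a_i^\top\preceq\rho\mathbf P^{-1}$, we have $f(\mathbf z)\le J(\mathbf 0)\le(1+K\rho)J(\mathbf z^*)$. Also $g_i(\mathbf 0)\le(1+\rho)f(\{i\})\le(1+\rho)f(O)$. Concavity of $f$ therefore gives
$$f(\mathbf z)\le tK(1+\rho)f(O)\le2K(1+\rho)f(\mathbf z^*).$$
These two bounds prove (5). Every iterate satisfies its hypothesis, because the total weight is at most $\delta tK+(1-\delta)^2tK\le tK$.

*Convergence.* Suppose that the event of Lemma 2 holds. Consider one iteration $\mathbf z\to\mathbf z'$ and write $\mathbf g=\mathbf g(\mathbf z)$. The expected score of the erased sensor is $\langle\mathbf g,\mathbf z-\mathbf z^0\rangle/(wN)\le\langle\mathbf g,\mathbf z\rangle/(wN)$. Proposition 1(b) and Lemma 3 give
$$
\begin{aligned}
\mathbb E[J(\mathbf z)-J(\mathbf z')\mid\text{past}]
&\ge\frac{(1-10\delta)\,t\langle\mathbf g,\mathbf 1_O\rangle-(1+3\delta)\langle\mathbf g,\mathbf z\rangle}{N}\\
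&\ge\frac{1+3\delta}{N}\langle\mathbf g,\mathbf z^*-\mathbf z\rangle
\ge\frac{1+3\delta}{N}\big(J(\mathbf z)-J(\mathbf z^*)\big).
\end{aligned}
$$
The second inequality uses $(1+3\delta)\theta\le1-10\delta$, and the third uses convexity. The initial gap is at most $f(\mathbf z^*)$. After Step 3, the expected gap is therefore at most $\xi f(\mathbf z^*)\le\delta\mu$. If the event of Lemma 2 fails, the gap is still at most $f(\mathbf z^*)$, so this case adds at most $\delta\mu$ to the expectation.

*Feasibility.* Condition on the sequence of overwritten slots, which is independent of all other randomness. The final contents of the slots are then the picks made at no more than $N$ fixed times. By Lemma 3, the number of slots holding sensor $i$ is stochastically dominated by $\mathrm{Bin}(N,1/K)$. By Chernoff's bound, it exceeds $(1+\delta)N/K$ with probability at most $e^{-\delta^2N/(3K)}\le\xi/n$. Otherwise
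$$z_i\le\delta t+(1+\delta)(1-\delta)^2t\le t .$$
The reset in Step 4 thus has probability at most $\xi$. By (5), it adds at most $\delta\mu$ to $\mathbb EJ$. The vector passed to the rounding procedure satisfies
$$\mathbb EJ(\mathbf z)\le J(\mathbf z^*)+3\delta\mu .$$

*Rounding.* Apply Proposition 2 and Proposition 1(a), then the last display, then Proposition 1(a) again:
$$
\begin{aligned}
\Omega(\mathbb E\,\mathrm{MSE}_{S'})
&\ge(1-\delta)^2\,\Omega(\mathbb EJ(\mathbf z))
\ge(1-\delta)^2\frac{1-3\delta}{1+3\delta}\,\Omega(J(\mathbf z^*))\\
&\ge(1-21\delta)\,t\,\Omega(\mathrm{MSE}_O).
\end{aligned}
$$
The returned set is at least as good as $S'$, so (4) follows. Put $s=f(O)/\mathrm{MSE}_O$ and $\tau=(1-\epsilon)t$. Then (4) yields
$$\frac{\mathbb Ef(S)}{J(\mathbf 0)}\ge\phi(\tau s)\ge\tau\phi(s),\qquad \frac{\mathbb E\,\mathrm{MSE}_S}{J(\mathbf 0)}\le\frac1{1+\tau s}\le\frac1{\tau(1+s)}.$$
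These are the bounds in (3) that involve $t$.

*The submodularity ratio.* Consider a round of Step 5 with $r=|O\setminus S''|\ge1$. By concavity in $r$, the sample meets $O\setminus S''$ with probability at least $(1-\delta)r/K$. Given that it does, symmetry shows that the expected largest sampled gain is at least the average gain over $O\setminus S''$. The sketch is independent of the sample and is accurate with probability at least $1-\delta$. When it is accurate, the chosen gain is at least $\big(\frac{1-\delta}{1+\delta}\big)^2\ge1-4\delta$ times the largest sampled gain. The expected gain is therefore at least
$$(1-6\delta)\,\gamma\,\frac{f(O)-f(S'')}{K},$$
and this also holds when $r=0$. After $K$ rounds,
$$\mathbb Ef(S'')\ge\big(1-e^{-(1-6\delta)\gamma}\big)f(O)\ge(1-\epsilon)(1-e^{-\gamma})f(O).$$

*Complexity.* Factoring $\mathbf P$ costs $O(m^3)$. Step 1 scores each sensor once and forms $\tilde O(K)$ sketches of constant accuracy. Step 3 has $\tilde O(K\delta^{-2})$ iterations. Each spends $\tilde O(\delta^{-2}m^2)$ on its sketch and updates, and $\tilde O(\delta^{-2}(b/K)\,\mathrm{nnz}(\mathbf H))$ in expectation on scores. The set $R$ is generated by geometric skips in expected time $O(1+nb/K)$.

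In Step 4, $n'=\tilde O(K\delta^{-2})$ and $z_{\min}\ge\min\{w,\delta t/\Lambda\}$, so $\log(K/z_{\min})=\tilde O(1)$ by (2). Steps 5 and 6 cost $\tilde O(\delta^{-2}(\mathrm{nnz}(\mathbf H)+Km^2)+m^3)$. Summing these costs completes the proof. ∎

The last bound in (2) gives an approximation scheme for large budgets.

**Corollary 1.1.** *If $K\ge(m+1)/\epsilon$, then $\mathbb E\,\mathrm{MSE}_S\le(1-\epsilon)^{-2}\,\mathrm{MSE}_O$ for every prior and every SNR, within the running time of Theorem 1.*

*Remark 1:* The first factor in (3) is at least $1-e^{-1/c}-\epsilon/c$. Theorem 1 thus recovers the guarantee of [1] on every instance, after renaming $\epsilon$. For dense $\mathbf H$ and fixed $\epsilon$, the running time improves by a factor $\min\{m,\,n/(K+m)\}$, up to logarithms. The dependence on $\epsilon$ is polynomial rather than logarithmic. The speedup is asymptotic, and we make no empirical claim.

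*Remark 2:* For all $\rho$ and $\alpha$, we have $\eta>1/(1+\rho)>1-e^{-1/(1+\rho)}$. At $K=m$, $\eta=2/(1+\sqrt{1+4\rho})$, which is of order $\rho^{-1/2}$ instead of $\rho^{-1}$. For example, take $m=50$ and $\rho=21$, which corresponds to the first step of the first experiment in [1] with unit-norm rows. Then $1-e^{-1/(1+\rho)}\approx0.044$, whereas $t\approx0.22$ for $K=55$ and $t\approx0.57$ for $K=115$.

## V. Optimality of the Guarantee

We now show that additional polynomial running time cannot improve $\eta$. Auxiliary symbols in this section and Appendix E are local to them. The reduction uses the following set system.

**Lemma 4.** *Fix integers $D,L\ge1$ and $0<\zeta<1$. There are constants $q,R$ and a randomized polynomial-time map with the following output. Given a Boolean formula, it produces a multiple $K$ of $D$, at least the length of the formula, and $q$-element sets $E_{j,c}$, for $(j,c)\in[K]\times[R^2]$, in a universe of $O(K)$ points. With probability at least $0.95$:*

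*(a) Every point lies in $O(\sqrt K)$ sets.*

*(b) If the formula is satisfiable, there are $c_1,\dots,c_K$ such that the indicator vectors of the sets $E_{j,c_j}$ have rank at most $\zeta K$.*

*(c) If it is unsatisfiable, the following holds for every set $S$ of $K$ pairs and every $\mathcal L\subseteq[K]$ whose members each occur in at most $L$ pairs of $S$. Let $S_1=\{(j,c)\in S:j\in\mathcal L\}$. The sets indexed by $S_1$ cover at least $q|S_1|-\zeta qK$ points not covered by those indexed by $S\setminus S_1$.*

*Proof.* See Appendix E.

**Theorem 2.** *Fix $\rho,\alpha>0$ and $\eta'>\eta(\rho,\alpha)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $\mathbb Ef(S)\ge\eta'f(O)$ on all instances with SNR at most $\rho$ and $m\le\alpha K$. The same holds for the guarantee $\mathbb E\,\mathrm{MSE}_S\le\mathrm{MSE}_O/\eta'$.*

*Proof.* Fix $s>0$. We build an instance in which, with probability at least $0.9$ and up to an arbitrarily small constant error,
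$$\frac{f(O)}{\mathrm{Tr}\,\mathbf P}\ge\phi(s)\ \text{ if satisfiable},\qquad \frac{f(O)}{\mathrm{Tr}\,\mathbf P}\le\phi(\eta s)\ \text{ if unsatisfiable}. \tag{6}$$
For small $s$, $\eta'\phi(s)>\phi(\eta s)$. For large $s$, $1-\phi(s)<\eta'(1-\phi(\eta s))$. Either guarantee would therefore separate the two cases by a constant in expectation. Since $f/\mathrm{Tr}\,\mathbf P\in[0,1]$, repetition would decide satisfiability.

*Construction.* Choose $\rho'<\rho$ and $\alpha'<\alpha$ close to $\rho$ and $\alpha$. Choose $D$ with $s/D<\rho-\rho'$ and $1/D<\alpha-\alpha'$. Then take $L$ large, and finally $\zeta$ and $\beta$ small. Apply Lemma 4 and add $qK$ spare points to the universe.

Split $[K]$ into $r=K/D$ groups of size $D$, and let $G(j)$ be the group of $j$. Put $p=\lfloor\alpha'K\rfloor$. Let $\boldsymbol\Gamma$ have $p$ rows, one column per point, and independent $\mathcal N(0,\rho'/p)$ entries. With $\mathbf b_{j,c}=\mathbf 1_{E_{j,c}}/\sqrt q$ and unit noise variances, set
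$$\mathbf P=\mathrm{diag}(\beta\mathbf I_p,\mathbf I_r),\qquad \mathbf h_{j,c}=\big(\beta^{-1/2}\boldsymbol\Gamma\mathbf b_{j,c},\ \sqrt{s/D}\,\mathbf e_{G(j)}\big).$$
With probability $1-o(1)$, every entry of $\boldsymbol\Gamma^\top\boldsymbol\Gamma-\rho'\mathbf I$ is $o(1)$. In that case
$$\|\boldsymbol\Gamma\mathbf y\|^2\le(\rho'+o(1))\|\mathbf y\|^2\quad\text{for all $2q$-sparse }\mathbf y. \tag{7}$$
Thus the SNR is at most $\rho$, and $m=p+r\le\alpha K$. Rounding the data to $O(\log K)$ bits changes the quantities in (6) and (7) by $o(1)$.

For a set $S$ of $K$ sensors, let $\mathbf B$ have columns $\mathbf b_{j,c}$ and $\mathbf C$ have columns $\mathbf e_{G(j)}$, for $(j,c)\in S$. Put $\mathbf M=\boldsymbol\Gamma\mathbf B$ and
$$\mathbf Y=(s/D)\,\mathbf C(\mathbf I+\mathbf M^\top\mathbf M)^{-1}\mathbf C^\top.$$
By a Schur complement, the posterior covariance of the last $r$ coordinates is $(\mathbf I+\mathbf Y)^{-1}$. The first $p$ coordinates have total prior variance $\beta p$. Hence $f(S)/\mathrm{Tr}\,\mathbf P$ is within $\beta\alpha D$ of $r^{-1}\mathrm{Tr}\,\phi(\mathbf Y)$.

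*Satisfiable case.* Take $S$ from Lemma 4(b). Then $\mathbf C\mathbf C^\top=D\mathbf I$ and $\mathrm{rank}\,\mathbf M\le\zeta K$. So $\mathbf Y$ acts as $s\mathbf I$ on the kernel of $\mathbf M\mathbf C^\top$, which has dimension at least $r-\zeta K$. It follows that $r^{-1}\mathrm{Tr}\,\phi(\mathbf Y)\ge(1-\zeta D)\phi(s)$.

*Unsatisfiable case.* Fix $S$, and call a group *light* if it contains at most $L$ members of $S$. At most $K/L$ groups are not light. Let $\mathbf Z$ be the sum of $\mathbf C^\top\mathbf e_G\mathbf e_G^\top\mathbf C$ over light groups $G$. Then $\mathrm{Tr}\,\mathbf Z\le K$ and $\|\mathbf Z\|_F^2\le LK$. Define
$$\psi(\mathbf M)=\mathrm{Tr}\big(\mathbf Z(\mathbf I+\mathbf M^\top\mathbf M)^{-1}\big).$$
Concavity of $\phi$ gives $\mathrm{Tr}\,\phi(\mathbf Y)\le\sum_G\phi(Y_{GG})$, and then
$$r^{-1}\mathrm{Tr}\,\phi(\mathbf Y)\le D/L+\phi\big(s\,\psi(\mathbf M)/K\big). \tag{8}$$
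Differentiating, and using $\|\mathbf M(\mathbf I+\mathbf M^\top\mathbf M)^{-1}\|\le1/2$, shows that $\psi$ is $\sqrt{LK}$-Lipschitz in the Frobenius norm.

Apply Lemma 4(c) with $\mathcal L$ the union of the light groups. By moving at most $\zeta qK$ incidences to distinct spare points, we make the sets of $S_1$ disjoint from one another and from the other selected sets. The resulting matrix $\mathbf B'$ does not depend on $\boldsymbol\Gamma$, and $\|\mathbf B-\mathbf B'\|_F^2\le2\zeta K$. By (7),
$$\psi(\boldsymbol\Gamma\mathbf B)\le\psi(\boldsymbol\Gamma\mathbf B')+K\sqrt{2\rho\zeta L}. \tag{9}$$

Write $\mathbf M'=\boldsymbol\Gamma\mathbf B'=[\mathbf M_1\ \mathbf M_2]$, where $\mathbf M_1$ corresponds to $S_1$. Then $\mathbf M_1$ has independent $\mathcal N(0,\rho'/p)$ entries and is independent of $\mathbf M_2$. The matrix $\mathbf M_2\mathbf M_2^\top$ is distributed as $\sum_l\lambda_l\mathbf u_l\mathbf u_l^\top$. Here the $\mathbf u_l$ are $|S\setminus S_1|$ independent Gaussian columns of the same kind, and the $\lambda_l$ are the Gram eigenvalues of the corresponding columns of $\mathbf B'$, which average to one.

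The function $\psi(\mathbf M')$ involves only the $S_1$ block of $(\mathbf I+\mathbf M'^\top\mathbf M')^{-1}$. This block equals
$$\mathbf I-\mathbf M_1^\top\Big(\mathbf I+\mathbf M_1\mathbf M_1^\top+\sum_l\lambda_l\mathbf u_l\mathbf u_l^\top\Big)^{-1}\mathbf M_1 .$$
Hence $\mathbb E\psi(\mathbf M')$ is concave and symmetric in the $\lambda_l$, and is largest when they all equal one.

In that case $\mathbf M'$ may be taken to be a $p\times K$ matrix with independent entries. By symmetry, $\mathbb E(\mathbf I+\mathbf M'^\top\mathbf M')^{-1}$ is then a multiple of $\mathbf I$. By the Marchenko–Pastur law [24], this multiple tends to $\eta(\rho',\alpha')$. Thus
$$\mathbb E\psi(\boldsymbol\Gamma\mathbf B')\le(\eta(\rho',\alpha')+o(1))K .$$

Lemma 4(a) gives $\|\mathbf B'\|^2=O(\sqrt K)$. As a function of the standardized entries of $\boldsymbol\Gamma$, $\psi(\boldsymbol\Gamma\mathbf B')$ therefore has squared Lipschitz constant $O(\sqrt K)$. By Gaussian concentration, it exceeds its mean by $\zeta K$ with probability at most $e^{-c_0K^{3/2}}$, for a constant $c_0>0$. There are only $e^{O(K)}$ sets $S$. With probability $1-o(1)$, (8) and (9) thus give, for all of them,
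$$r^{-1}\mathrm{Tr}\,\phi(\mathbf Y)\le D/L+\phi\Big(s\big(\eta(\rho',\alpha')+2\zeta+\sqrt{2\rho\zeta L}\big)\Big).$$
Continuity of $\eta$ and the order in which the constants were chosen prove (6). ∎

*Remark 3:* Instances with bounded $K$ can be solved by enumeration. Theorems 1 and 2, with (2), therefore identify $\eta(\rho,\alpha)$ as the exact approximation threshold for both objectives, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## VI. Conclusion

Randomized greedy selection with forgetting attains the best polynomial-time guarantee in terms of the SNR and the ratio $m/K$, up to the losses $\epsilon$ and $1/K$. For fixed accuracy, its cost is within logarithmic factors of reading the measurement matrix and updating the filter. It remains open to reduce the dependence on $\epsilon$, and to obtain the same running time for schedules optimized jointly over several time steps.

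## Appendix A: Proof of Proposition 1

(a) Diagonalize $\mathbf P^{1/2}(\sum_iz_i\mathbf a_i\mathbf a_i^\top)\mathbf P^{1/2}$. This gives
$$J(\theta\mathbf z)/J(\mathbf 0)=\sum_l\frac{\pi_l}{1+\theta\lambda_l}$$
for a probability vector $\pi$ independent of $\theta$. The function $\Psi(y)=y/(\theta+(1-\theta)y)$ is concave and maps $1/(1+\lambda)$ to $1/(1+\theta\lambda)$. Jensen's inequality, over both $l$ and $\mathbf z$, gives $\mathbb EJ(\theta\mathbf z)/J(\mathbf 0)\le\Psi(\mathbb EJ(\mathbf z)/J(\mathbf 0))$. This rearranges to the claim.

(b) Put $\boldsymbol\Sigma=\boldsymbol\Sigma(\mathbf z)$, $\mathbf u=\sqrt w\,\boldsymbol\Sigma^{1/2}\mathbf a_i$, $\mathbf v=\sqrt w\,\boldsymbol\Sigma^{1/2}\mathbf a_j$, and $\mathbf E=\mathbf u\mathbf u^\top-\mathbf v\mathbf v^\top$. Then $\mathbf I+\mathbf E\succeq(1-\delta)\mathbf I$ and $\mathbf E^2\preceq2\delta(\mathbf u\mathbf u^\top+\mathbf v\mathbf v^\top)$. Therefore
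$$\mathbf I-(\mathbf I+\mathbf E)^{-1}=\mathbf E-\mathbf E(\mathbf I+\mathbf E)^{-1}\mathbf E\succeq(1-3\delta)\mathbf u\mathbf u^\top-(1+3\delta)\mathbf v\mathbf v^\top .$$
Multiply by $\boldsymbol\Sigma^{1/2}$ on both sides and take traces. ∎

## Appendix B: Proof of Proposition 2

If $n'\le K$, return the support of $\mathbf z$, padded to size $K$. Otherwise discard all sensors outside the support.

*Sampling.* For $\mathbf y\in[0,1]^{n'}$, consider the law of [14],
$$\nu_{\mathbf y}(S)=\det\mathbf F_S\,\det\boldsymbol\Sigma(\mathbf y)\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i).$$
The function $1/\det\boldsymbol\Sigma(\mathbf y)$ is affine in each $y_i$. Hence $\nu_{\mathbf y}$ is a probability law, and it includes $i$ with probability $y_i(1+(1-y_i)\ell_i(\mathbf y))$. Conditioning on the decision for $i$ amounts to setting $y_i$ to $1$ or $0$. Given $\boldsymbol\Sigma(\mathbf y)$, a sample therefore costs $O(n'm^2)$.

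Let $\mathbf Y=\mathbf P^{1/2}(\sum_iz_i\mathbf a_i\mathbf a_i^\top)\mathbf P^{1/2}$, so that $\mathrm{Tr}\,\mathbf Y\le tK\rho$. Under $\nu_{\mathbf z}$, Jensen's inequality and (1) give
$$\mathbb E|S|\le\sum_iz_i+\mathrm{Tr}\,\phi(\mathbf Y)\le tK+m\phi(tK\rho/m)=K-1. \tag{10}$$

*Sizes.* Put $\omega_i=z_i/(1-z_i)$ and $\mathbf b_i=\sqrt{\omega_i}\,(\mathbf P^{1/2}\mathbf a_i,\mathbf e_i)$. Let $V(S)$ be the Gram determinant of $\{\mathbf b_i\}_{i\in S}$, which equals $\det(\mathbf P\mathbf F_S)\prod_{i\in S}\omega_i$. For $u>0$, put $z_i^{(u)}=\phi(u\omega_i)$. Then $\mathbf z^{(1)}=\mathbf z$ and
$$\nu_{\mathbf z^{(u)}}(S)\propto u^{|S|}V(S).$$
In particular, the law conditioned on $|S|=k$ does not depend on $u$.

Let $\mathbf T=\sum_i\mathbf b_i\mathbf b_i^\top$ have eigenpairs $(\lambda_l,\mathbf v_l)$. Let $p_k$ be the $k$th elementary symmetric polynomial of the $\lambda_l$, and $p_k^{(l)}$ the same polynomial with $\lambda_l$ omitted. By Cauchy–Binet, $\sum_{|S|=k}V(S)=p_k$. Thus $|S|$ is distributed as a sum of independent Bernoulli variables. By Newton's inequalities, $u_k=p_{k-1}/p_k$ is nondecreasing for $1\le k\le n'$.

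Darroch's theorem [27] states that every mode of such a sum differs from its mean by less than one. With (10), this gives $u_K\ge1$. Each set of size $K-1$ has an extension whose $V$-value is at least $z_{\min}$ times its own, so $u_K\le K/z_{\min}$.

*Conditional covariance.* Let $\boldsymbol\Pi_S$ be the projection onto the span of $\{\mathbf b_i\}_{i\in S}$. The Gram determinant of this family augmented by a vector $\mathbf y$ is $V(S)\,\mathbf y^\top(\mathbf I-\boldsymbol\Pi_S)\mathbf y$. Summing over $|S|=k$ gives the increase in $p_{k+1}$ when $\mathbf y\mathbf y^\top$ is added to $\mathbf T$, namely $\sum_l(\mathbf v_l^\top\mathbf y)^2p_k^{(l)}$. Hence
$$\mathbb E\big[\mathbf I-\boldsymbol\Pi_S\ \big|\ |S|=k\big]=\sum_l\frac{p_k^{(l)}}{p_k}\mathbf v_l\mathbf v_l^\top .$$
Since $p_k=p_k^{(l)}+\lambda_lp_{k-1}^{(l)}$, Newton's inequalities yield
$$p_kp_{k-1}^{(l)}-p_{k-1}p_k^{(l)}=\lambda_l\big((p_{k-1}^{(l)})^2-p_{k-2}^{(l)}p_k^{(l)}\big)\ge0 .$$
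Thus $p_k\ge(1+u_k\lambda_l)p_k^{(l)}$, and the conditional expectation is at most $(\mathbf I+u_k\mathbf T)^{-1}$.

The leading $m\times m$ block of $\mathbf I-\boldsymbol\Pi_S$ is $\mathbf P^{-1/2}\mathbf F_S^{-1}\mathbf P^{-1/2}$. By a Schur complement, that of $(\mathbf I+u\mathbf T)^{-1}$ is $\mathbf P^{-1/2}\boldsymbol\Sigma(\mathbf z^{(u)})\mathbf P^{-1/2}$.

Call $k\in[K]$ *good* if $u_k\ge1-\delta$. The good sizes form a nonempty interval $[k_0,K]$. Since $\mathbf z^{(1-\delta)}\ge(1-\delta)\mathbf z$, every good $k$ satisfies
$$\mathbb E\big[\mathbf F_S^{-1}\ \big|\ |S|=k\big]\preceq\boldsymbol\Sigma((1-\delta)\mathbf z). \tag{11}$$

*Finding a good size.* Let $\kappa=(1-\delta)^{-1/3}$. For every $u=\kappa^j\le K/z_{\min}$ with integer $j\ge-1$, draw $\lceil10\delta^{-1}\log(1/\xi)\rceil$ independent samples from $\nu_{\mathbf z^{(u)}}$. Return the first sample of largest size not exceeding $K$, or the empty set if there is none, padded to size $K$. This has the stated cost.

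One grid point satisfies $u_K/\kappa^2<u\le u_K/\kappa$. At that point, the size probabilities $\pi_k$ obey $\pi_k/\pi_{k-1}=u/u_k$. Consequently:

- $\pi_k\le\pi_{k-1}/\kappa$ for $k>K$;
- $\pi_{k_0-1}\le\kappa^2\pi_{k_0}$;
- $\pi_{k-1}\le\pi_k/\kappa$ for $1\le k<k_0$.

Since $\kappa-1\ge\delta/3$ and $\kappa^3\le2$, the sizes that are not good have total probability at most $(3\pi_K+6\pi_{k_0})/\delta$. A good size therefore has probability at least $\delta/10$. The chosen sample has a good size with probability at least $1-\xi$.

Condition on the sizes of all samples and apply (11). Padding only decreases $\mathbf F_S^{-1}$, so
$$\mathbb E\,\mathbf F_S^{-1}\preceq(1-\xi)\boldsymbol\Sigma((1-\delta)\mathbf z)+\xi\mathbf P .$$
Each eigenvalue $y$ of $(1-\delta)\mathbf Y$ is at most $K\rho$, so $\xi(1+y)\le\delta$. Hence
$$\frac{1+\xi y}{1+y}\le\frac1{1+(1-\delta)y},$$
which proves the proposition. ∎

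## Appendix C: Proof of Lemma 2

At most $n$ sketches are used, so all are accurate with probability at least $1-\xi$. Assume this. A sensor whose estimate exceeds $3$ has $t\ell_i>2$.

If $m\ge2K$, then (1) gives $t\rho<m/(m-K)\le2$, and no sensor is added. If $m<2K$, each addition multiplies $\det(\mathbf P\boldsymbol\Sigma(t\mathbf 1_{S_0})^{-1})$ by more than $3$. This determinant is at most $(1+n\rho)^m$ for every set of sensors. Thus at most $2K\log(1+n\rho)\le\Lambda K$ sensors can qualify, and the size limit never causes a rejection.

A rejected sensor has $t\ell_i\le9/2$, and an added sensor has $t\ell_i<1$ after its addition. Later additions only decrease leverages. For $\mathbf z\ge\mathbf z^0$, we have $\boldsymbol\Sigma(\mathbf z)\preceq(\Lambda/\delta)\boldsymbol\Sigma(t\mathbf 1_{S_0})$. Therefore
$$w\ell_i(\mathbf z)\le\frac KN\cdot\frac{5\Lambda}{\delta}\le\delta .\qquad∎$$

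## Appendix D: Proof of Lemma 3

A sensor enters $R$ with probability $b/K$, and is then picked with probability at most $1/b$. This proves the first claim.

Fix an accurate sketch, with estimates $\tilde g_i$. The $b$ largest estimates in $R$ sum to at least
$$\min\{1,\,b/|R\cap O|\}\sum_{i\in R\cap O}\tilde g_i .$$
Given $i\in R\cap O$, the size $|R\cap O|$ is $1+Z$ with $Z\sim\mathrm{Bin}(K-1,b/K)$. If $b=K$, the minimum equals one. Otherwise its conditional expectation is at least
$$1-\frac{\mathbb E(1+Z-b)^+}{b}\ge1-\frac{1+\sqrt b}{b}\ge1-2\delta .$$
The expected estimate of the pick is thus at least $(1-2\delta)K^{-1}\sum_{i\in O}\tilde g_i$. Passing to true scores loses a factor $(1-\delta)/(1+\delta)\ge1-2\delta$. The sketch is accurate with probability at least $1-\delta$, and scores are nonnegative. The product of these three factors is at least $1-5\delta$. ∎

## Appendix E: Proof of Lemma 4

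We use the following theorem of Chan [22]. Let $G$ be a finite abelian group and $q\ge3$. Let $\mathcal C$ be a proper subgroup of $G^q$ in which every pair of coordinates of a uniform element is uniform on $G^2$. An instance is a distribution over constraints $(v_1,\dots,v_q;\mathbf b)$, with $\mathbf b\in G^q$ and with $v_i$ in the $i$th of $q$ disjoint sets of variables. An assignment $\sigma$ satisfies the constraint if $(\sigma(v_i)-b_i)_i\in\mathcal C$. For every $\epsilon_0>0$, it is NP-hard to distinguish instances of value at least $1-\epsilon_0$ from instances of value at most $|\mathcal C|/|G|^q+\epsilon_0$.

Put $\zeta'=\zeta/(4L)$. Choose an integer $h\ge L$ with $(h/2-2)\zeta'\ge3$. Set $q=\lceil4h/\zeta\rceil$ and $\Delta=\lceil4q/\zeta\rceil$, and let $R>q$ be a sufficiently large prime. Take
$$G=\mathbb F_R,\qquad \mathcal C=\{(x+iy)_{i\in[q]}:x,y\in\mathbb F_R\},\qquad \epsilon_0=\min\{R^{2-q},\zeta/200\}.$$
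Then $|\mathcal C|=R^2$, and distinct codewords agree in at most one coordinate.

Let $N$ be a polynomially bounded multiple of $D$, at least the number of variables and the length of the formula. Replace each variable queried with probability $\pi$ by $\lceil\pi N\rceil$ copies, and let each query use an independent uniform copy. The value is unchanged, because the variables of a constraint are distinct. There are now at most $2qN$ variables, each queried with probability at most $1/N$.

Draw $K=\Delta N$ independent constraints $(v_{j,1},\dots,v_{j,q};\mathbf b_j)$. The points are the pairs (variable, label). For $c\in\mathcal C$, set
$$E_{j,c}=\{(v_{j,i},\,b_{j,i}+c_i):i\in[q]\}.$$

(a) The degrees in the sample satisfy $\mathbb E\sum_v\deg(v)^2\le4q\Delta K$. With probability at least $0.99$,
$$\sum_v\deg(v)^2\le400q\Delta K. \tag{12}$$
A point with variable $v$ lies in $R\deg(v)=O(\sqrt K)$ sets.

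(b) By Markov's inequality, with probability at least $0.99$, a fixed optimal assignment violates at most $\zeta K/2$ sampled constraints. For each satisfied constraint, choose the set that agrees with the assignment. These sets use at most $2qN\le\zeta K/2$ points. Any choice for the remaining constraints gives total rank at most $\zeta K$.

(c) For a set $U$ of points, call a variable *crowded* if it has more than $\sqrt R$ labels in $U$. Let $U^\circ$ consist of the points of $U$ whose variables are not crowded. Call a constraint *$U$-bad* if one of its sets contains at least $h$ points of $U^\circ$.

Label the variables independently as follows. With probability $1/2$, use a uniform label. Otherwise use a uniform label among those in $U^\circ$, or any label if there is none. This assignment satisfies a $U$-bad constraint with probability at least $2^{-q}R^{h/2-q}$. The value of the instance is at most $2R^{2-q}$. For fixed $U$, a random constraint is therefore $U$-bad with probability at most
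$$\pi_0=2^{q+1}R^{2-h/2}.$$

Fix $S$ and $\mathcal L$. Reveal the constraints outside $\mathcal L$ first, and then those in $\mathcal L$ one at a time. Let $U_j$ be the union of the selected sets revealed before constraint $j$. The probability that at least $\zeta'K$ constraints $j\in\mathcal L$ are $U_j$-bad is at most $2^K\pi_0^{\zeta'K}$. There are at most $(2eR^2)^K$ choices of $(S,\mathcal L)$. The total failure probability is at most $(4e\,2^{q+1}/R)^K$, which is below $0.01$ for large $R$.

The union of all selected sets has at most $qK/\sqrt R$ crowded variables. By (12) and Cauchy–Schwarz, they meet at most $20q\sqrt\Delta\,R^{-1/4}K$ constraints. This is at most $\zeta'K$ for large $R$.

The constraints of $\mathcal L$ that are bad or meet such a variable carry at most $2\zeta'KL=\zeta K/2$ pairs of $S_1$. Every other set of $S_1$ has fewer than $h$ points in its $U_j$. It also shares fewer than $L$ points with the other selected sets of the same constraint. Counting new points in the order of revelation, the total shortfall from $q|S_1|$ is at most
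$$q\zeta K/2+2hK\le\zeta qK .\qquad∎$$
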